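# The Swap Algorithm for Noise-Corrupted Leader Selection: Exponential Executions, PLS-Completeness, and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swap algorithm for leader selection exchanges a leader with a follower for as long as this lowers the total steady-state variance of a noisy consensus network. Mackin and Patterson asked whether it can need exponentially many iterations. We show that it can, under every pivot rule: with suitable gains and a suitable initial set, it makes $2^{\Omega(n)}$ swaps on unweighted $n$-node graphs. We then show that the difficulty does not come from finely chosen numbers. Finding any swap-optimal leader set is PLS-complete, even on bounded-degree graphs with all weights and gains equal to one. Moreover, there are a constant $\sigma>0$ and bounded-degree graphs on which, for *every* choice of weights, gains, and noise intensities in $[1-\sigma,1+\sigma]$, some initial set forces $2^{\Omega(\sqrt n)}$ swaps. Finally, for parameters in $[1/2,2]$ and independent random gains of bounded density, the longest execution on any graph has expected length $2^{O(\sqrt{n\log n})}$. For small constant perturbations, this determines the smoothed complexity up to a factor $O(\sqrt{\log n})$ in the exponent.

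## I. Introduction

In a leader-follower consensus network, some agents measure their own states, while the rest use only differences with their neighbors. When every agent is disturbed by noise, performance is measured by the total steady-state variance, or *coherence*. The leader selection problem asks for the $k$ leaders that minimize it [2]–[5].

The noise-free version of this problem is NP-hard [7], and much of the literature concerns heuristics. Lin et al. [3] select leaders greedily and then exchange leaders with followers until no exchange helps. Mackin and Patterson [1] proved that coherence with noise-corrupted leaders is supermodular (see also [6]) and deduced bounds on the quality of both stages. The running time of the swap stage remained unknown. It can be exponential for general submodular functions [8], and [1] asks whether the same holds for coherence.

Exponential executions and PLS-completeness [9] are known for local Max-Cut [10]–[13], and PLS-completeness is known for swaps in weighted facility location [14]. These constructions use exponentially large weights. For Max-Cut and graph partitioning, small random perturbations of the weights make every execution polynomial or quasi-polynomial [11], [16]–[18], in the sense of smoothed analysis [15]. Michel and Scott [13] found an exception: local search with three flips per step can take $2^{\Omega(\sqrt n)}$ steps under random weights, even from a random start, although a greedy pivot rule avoids their executions. One might therefore expect the swap algorithm to be fast when all agents and links are identical, or when the parameters are slightly perturbed.

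We answer the question of [1] and show that both expectations fail.

1. With unit edge weights and suitable gains, some initial set forces $2^{\Omega(n)}$ swaps (Theorem 3).
2. There are bounded-degree graphs on which every choice of parameters within a fixed tolerance of one admits an initial set that forces $2^{\Omega(\sqrt n)}$ swaps (Theorem 3).
3. Finding a swap-optimal set is PLS-complete when the input is only a bounded-degree graph and the number $k$ (Theorem 4).
4. For parameters in $[1/2,2]$ and independent random gains of bounded density, the longest execution has expected length $2^{O(\sqrt{n\log n})}$ (Theorem 6).

The lower bounds hold for every pivot rule. They concern the exact stopping rule of [1], and the initial set in the second result depends on the parameters. The degree bound in the second and third results is a very large constant, and the tolerance is a very small one. Most nodes in these constructions are leaders, but those two results also hold with few leaders if the degree bound is dropped (Theorem 5).

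Section II gives the model and background. Section III shows that consensus networks can simulate quadratic Boolean optimization. Section IV derives the bounds for the swap algorithm, and Section V concludes.

## II. Preliminaries

### A. System Model

A *network* is a connected undirected graph on $n$ nodes with positive edge weights $w_e$, gains $\kappa_i$, and noise intensities $\nu_i$. It is *$\sigma$-uniform* if all these parameters lie in $[1-\sigma,1+\sigma]$, and *uniform* if they all equal one. The model of [1] has $w_e=\nu_i=1$.

For a nonempty leader set $S$, the dynamics are
$$\dot x=-Q_Sx+\xi,\qquad Q_S=L+D_\kappa D_S .$$
Here $L$ is the weighted Laplacian, $D_\kappa=\operatorname{diag}(\kappa_i)$, $D_S$ is the diagonal indicator of $S$, and $\xi$ is white noise with intensity $W=\operatorname{diag}(\nu_i)$. By the Lyapunov equation, the total steady-state variance is
$$H(S)=\tfrac12\Phi(S),\qquad \Phi(S)=\operatorname{tr}(WQ_S^{-1}).$$

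A *swap* replaces $S$ by $S-s+o$, where $s\in S$ and $o\notin S$. It is *improving* if it strictly lowers $\Phi$. A set with no improving swap is *swap-optimal*. The Swap Algorithm [1, Algorithm 2] starts from an arbitrary set of $k$ leaders and makes improving swaps until it reaches a swap-optimal set. We call such a sequence an *execution*. A *pivot rule* chooses among the improving swaps.

Write $Q=Q_S$, $P=Q^{-1}$, and $K=PWP$. The entry $P_{xx}$ is the effective resistance from $x$ to ground when each leader $i$ is grounded through conductance $\kappa_i$. We use the standard facts $0\le P_{xy}\le P_{xx}$ and $P_{xx}\ge1/Q_{xx}$. For $|S|\ge 2$, the *value* of a leader $s$ is
$$\Delta_s(S)=\Phi(S-s)-\Phi(S)=\frac{\kappa_sK_{ss}}{1-\kappa_sP_{ss}},\tag{1}$$
by the Sherman–Morrison formula. A swap compares two values:
$$\Phi(S-s+o)-\Phi(S)=\Delta_s(S+o)-\Delta_o(S+o).\tag{2}$$
In a uniform network, making $s$ a follower increases $P_{xx}$ and $K_{xx}$ by, respectively,
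$$\frac{P_{xs}^2}{1-P_{ss}}\qquad\text{and}\qquad\frac{2P_{xs}K_{xs}}{1-P_{ss}}+\frac{P_{xs}^2K_{ss}}{(1-P_{ss})^2}.\tag{3}$$
Finally,
$$\frac{\partial\Phi}{\partial Q_{xx}}=-K_{xx},\qquad \frac{\partial^2\Phi}{\partial Q_{xx}\,\partial Q_{yy}}=2P_{xy}K_{xy}\ge0.\tag{4}$$
Thus $\Delta_s(S)$ is non-increasing in $S$. This is the supermodularity shown in [1].

### B. Background

The class PLS consists of local search problems in which one can, in polynomial time, produce a solution, evaluate a solution, and find a better neighbor if there is one [9]. A PLS-reduction maps instances forward and local optima back to local optima, both in polynomial time.

**Theorem 1** ([11])**.** *For graphs of maximum degree five with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.*

**Definition 1.** An *admissible quadratic of size $(N,B)$* is a function
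$$g(z)=\sum_{v}b_vz_v+\sum_{uv\in E(\Gamma)}c_{uv}z_uz_v,\qquad z\in\{0,1\}^N,$$
where $\Gamma$ is a connected simple graph on $N\ge2$ vertices with maximum degree at most seven, and the coefficients are integers with $|b_v|\le B$ and $1\le c_{uv}\le B$. A *flip* changes one coordinate of $z$.

The negative of the weight of a cut is $\sum_{uv}\omega_{uv}(2z_uz_v-z_u-z_v)$, where $\omega$ denotes the edge weights.

**Proposition 1.** *Finding a local minimum of an admissible quadratic under flips is PLS-hard.*

*Proof.* In an instance from Theorem 1, delete the edges of weight zero and triple the other weights. Choose one vertex in each component and join these vertices by a path of unit edges. A move that improves the old cut improves the new cut by at least $3-2>0$. ∎

The next construction is a variant of one by Michel and Scott [13, Section 2]. We modify it to have positive weights, and we check that it has no ties.

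**Proposition 2.** *For every $m\ge1$, there is an admissible quadratic of size $(10m+2,10^{m+2})$ and maximum degree four such that every flip changes its value. From a suitable starting point, the improving flip is unique at every step, and a local minimum is reached only after at least $3^m$ flips.*

*Proof.* Level $0$ is an edge $v_{0,1}v_{0,10}$ of weight $9$. For $1\le i\le m$, level $i$ is a path $v_{i,1},\dots,v_{i,10}$ with consecutive weights
$$10^i\cdot(9,7,7,6,4,4,3,1,1).$$
Join $v_{i,2},v_{i,5},v_{i,8}$ to $v_{i-1,1}$ with weight $10^i$. Join $v_{i,3},v_{i,6},v_{i,9}$ to $v_{i-1,10}$ with weight $1$.

Give $v_{i,j}$ the label $y_{i,j}=(-1)^j(2z_{v_{i,j}}-1)$. Let $g$ be the negative cut weight plus a linear term of magnitude $10^{m+1}$ that favors $y_{m,1}=-1$. Comparing weights shows that each vertex strictly prefers one label in every configuration:

- For $j\in\{2,4,5,7,8,10\}$, the vertex $v_{i,j}$ prefers the label of its predecessor in its level.
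- The vertex $v_{i-1,1}$ prefers the majority of $y_{i,2},-y_{i,5},y_{i,8}$, and $v_{m,1}$ prefers $-1$.
- For $j=3,6,9$, the vertex $v_{i,j}$ prefers the label of its two path neighbors if they agree. Otherwise it prefers $y_{i-1,10}$, $-y_{i-1,10}$, and $y_{i-1,10}$, respectively.

Suppose that levels $0,\dots,i$ all carry one label and that $v_{i,1}$ prefers the other. By induction, these rules force the following flips within those levels:
$$F_i=v_{i,1}v_{i,2}\;F_{i-1}\;v_{i,3}v_{i,4}v_{i,5}\;F_{i-1}\;v_{i,6}v_{i,7}v_{i,8}\;F_{i-1}\;v_{i,9}v_{i,10},$$
where $F_0=v_{0,1}v_{0,10}$. Indeed, each flip of $v_{i,2}$, $v_{i,5}$, or $v_{i,8}$ reverses the preference of $v_{i-1,1}$. The next vertex of level $i$ then waits for $v_{i-1,10}$, which flips only at the end of $F_{i-1}$. After $F_i$, all labels in levels $0,\dots,i$ are reversed.

Starting with all labels $+1$ therefore forces $F_m$, which has length at least $3^m$. ∎

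## III. Leader Selection and Quadratic Optimization

**Definition 2.** A network *simulates* $g$ with leader sets $S(z)$, $z\in\{0,1\}^N$, if the following hold.

- **(S1)** Each flip of $z$ corresponds to a swap of $S(z)$, and no other swap of $S(z)$ is improving.
- **(S2)** Every flip that strictly lowers $g(z)$ strictly lowers $\Phi(S(z))$.

We first give a short construction with freely chosen gains. The rest of the section removes that freedom.

### A. Arbitrary Gains

**Proposition 3.** *Every admissible quadratic of maximum degree at most four is simulated by a network with at most $10N$ nodes, maximum degree five, and $w_e=\nu_i=1$.*

*Proof.* For each variable $v$, take adjacent nodes $x_v,\bar x_v$ with gains $1$ and $\bar\kappa_v$. For each edge $uv$ of $\Gamma$, add a node of gain $1/(\theta\sqrt{c_{uv}})$ adjacent to $x_u$ and $x_v$. Add leaves of gain $1/\theta$ until every $x_v$ and $\bar x_v$ has degree five. Call the added nodes *anchors*.

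The set $S(z)$ contains all anchors, together with $x_v$ if $z_v=0$ and $\bar x_v$ if $z_v=1$. We let $\theta\to0$ with $g$ fixed, and we will choose $\bar\kappa_v=1+O(\theta)$.

In the limit, the anchors are grounded. A pair with zero, one, or two leaders then contributes $5/12$, $11/29$, or $12/35$ to $\Phi$. Since $5/12+12/35>22/29$, moving a leader between pairs is not improving. An anchor has value at least $1/2-o(1)$, because its diagonal entry of $P$ becomes at least $1/2$ when it is a follower. This exceeds $11/29-12/35$, so (S1) holds.

Eliminating the anchors by block inversion gives
$$\Phi=\text{const}+\operatorname{tr}\big((M_0+M_1)(Q_0-Q_1)^{-1}\big).$$
Here $Q_0$ and $M_0=I+O(\theta^2)$ are block diagonal, with one block per pair. The matrices $Q_1$ and $M_1$ are supported on the positions $(x_u,x_v)$ with $uv\in E(\Gamma)$, where they equal $\theta\sqrt{c_{uv}}+O(\theta^2)$ and $O(\theta^2)$, respectively.

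The $(x_v,x_v)$ entries of $Q_0^{-1}$ and $Q_0^{-2}$ are within $O(\theta)$ of $p_v=(5+z_v)/29$ and $k_v=(26+11z_v)/29^2$. Expanding the inverse yields
$$\Phi(S(z))=\text{const}+\sum_v\varphi_v(z_v)+\theta^2\sum_{uv}c_{uv}(k_up_v+k_vp_u)+O(\theta^3),$$
where $\varphi_v$ is the trace of the $v$th block of $M_0Q_0^{-1}$.

The displayed coefficient of $z_uz_v$ is $\Lambda c_{uv}$, with $\Lambda=22\theta^2/29^3$. The difference $\varphi_v(1)-\varphi_v(0)$ is a smooth function of $(\bar\kappa_v,\theta)$ that vanishes at $(1,0)$ and has nonzero $\bar\kappa_v$-derivative there. By the implicit function theorem, some $\bar\kappa_v=1+O(\theta)$ makes the total displayed coefficient of $z_v$ equal to $\Lambda b_v$. Then $\Phi(S(z))=\text{const}+\Lambda g(z)+O(\theta^3)$, which gives (S2). ∎

### B. Building Blocks for Nearly Uniform Networks

The construction uses absolute constants, chosen in the order
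$$A=10^{14},\quad q,\quad D=100q^2,\quad d,\quad d',\quad R,\quad \sigma .$$
The even integer $q\ge4A$ is fixed in Section III-D and depends only on $A$. Each of $d,d',R$ is sufficiently large, and $\sigma$ is sufficiently small, in terms of the earlier constants.

**Pieces.** A *piece* is a connected node set $X$ joined to the rest of the network by a single edge, of weight $w$, from its *root* $p\in X$ to a node $t$. Let $P^X$ be the inverse of the principal submatrix of $Q$ on $X$, and let $K^X=P^XW_XP^X$. The *conductance* and *mass* of the piece are
$$\gamma=w-w^2P^X_{pp},\qquad \mu=w^2K^X_{pp}.$$
To *eliminate* the piece, we delete it with its edge, add $\gamma$ to $Q_{tt}$, and add $\mu$ to $W_{tt}$. By block inversion, this lowers $\Phi$ by exactly $\operatorname{tr}(W_XP^X)$ and preserves the entries of $P$ and $K$ on the remaining nodes.

Suppose the root is a leader and the rest of $X$ consists of pieces attached to it. Let $\hat\gamma$ be $\kappa_p$ plus their conductances, and let $\hat\mu$ be $\nu_p$ plus their masses. Then
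$$\gamma=\frac{w\hat\gamma}{w+\hat\gamma},\qquad \mu=\frac{w^2\hat\mu}{(w+\hat\gamma)^2}.\tag{5}$$
One state of a piece is *weaker* than another if it has strictly smaller conductance and strictly larger mass. By (5), weakening one of the attached pieces weakens $X$.

**Cells.** A *cell* has two adjacent *hubs*, called twins. Each hub has $D$ leaves and two *legs*: a short path of $d$ nodes and a long path of $d'\ge d$ nodes. Cells are joined to other parts only at the tips of their legs. Every non-hub node of our construction has degree at most $q+1$.

A leader set is *regular* if all its followers are hubs. Pairing each hub with one of its leaves shows that a regular set has
$$Q\succeq\tfrac{1-\sigma}{3}I.\tag{6}$$
In particular, a piece whose root is a leader then has $\gamma,\mu\le2$.

The next proof uses the polynomial approximation argument of [19].

**Proposition 4.** *For every $\eta>0$, there are $r$ and $\sigma>0$, depending only on $D$ and $\eta$, with the following property. For regular sets in $\sigma$-uniform networks of maximum degree at most $D+3$, the value of a hub leader $s$ is determined to within $\eta$ by the radius-$r$ ball about $s$, viewed as a rooted unweighted graph with marked leaders. This remains true if $Q_{tt}$ and $W_{tt}$ are raised by at most $2$ at one node $t$ outside the ball.*

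*Proof.* By (6) and the degree bound, the spectrum of $Q$ lies in a fixed compact subinterval of $(0,\infty)$. Resetting the network parameters to one changes $P$ and $K$ by $O(D\sigma)$ in norm.

Approximate $x^{-1}$ and $x^{-2}$ uniformly on this interval by polynomials of degree less than $r$. For such a polynomial $f$, the entry $f(Q)_{ss}$ depends only on the ball, and $f(Q)_{st}=0$. Hence the ball determines $P_{ss}$ and $K_{ss}=(P^2)_{ss}+(W_{tt}-1)P_{st}^2$ up to an arbitrarily small error. Since $P_{ss}\le3/D$, the claim follows from (1). ∎

**Proposition 5.** *There are constants $\lambda,\zeta>0$ with $\lambda+\zeta<8/D$ such that the following hold in our $\sigma$-uniform networks.*

1. *A non-hub leader has value at least $50/D$ in any leader set.*
2. *In a regular set, a hub leader has value less than $\lambda-\zeta$ if its twin is a leader, and greater than $\lambda+\zeta$ otherwise.*

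*Proof.* By (1), a non-hub leader has value at least $\kappa_s\nu_s/Q_{ss}^2\ge1/(2q^2)=50/D$.

Consider an isolated uniform cell with hubs $x,\bar x$, in which all four legs have $d$ nodes. Let $a_1$ and $a_2$ be the values of $x$ when $\bar x$ is a leader and a follower, respectively, all other nodes being leaders. We have $P_{xx}\le2/D$, and $K\preceq3P$ by (6). Hence $a_2\le7/D$.

As the two hub gains range over $[0,1]$, we have $P_{x\bar x}\ge(D+4)^{-2}$ and $K_{x\bar x}\ge P_{xx}P_{x\bar x}\ge(D+4)^{-3}$. Integrating (4) gives $a_2-a_1\ge4\zeta$, where $\zeta=\frac12(D+4)^{-5}$ does not depend on $d$.

Put $\lambda=(a_1+a_2)/2$. All hubs have isomorphic balls of radius $d$, apart from the status of the twin. Proposition 4 with $\eta=\zeta/2$ proves the second claim. ∎

Call a regular set *canonical* if each cell has exactly one follower. By (2) and Proposition 5, *an improving swap of a canonical set must exchange two twins.*

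**Latches.** A *latch* consists of two cells, with hubs $x,\bar x$ and $y,\bar y$. One edge joins the tips of the short legs of $x$ and $y$, and another joins those of $\bar x$ and $\bar y$. The latch is attached as a piece whose root is the tip of the long leg of $x$. Its followers are $\{\bar x,y\}$ in state 0 and $\{x,\bar y\}$ in state 1.

**Proposition 6.** *If a latch is in state 0 or 1 within a regular set, then exchanging either pair of its twins increases $\Phi$.*

*Proof.* First take an isolated uniform latch, and let $P,K$ correspond to making every node a leader. Consider the reflection that exchanges barred and unbarred hubs. Only the edges $x\bar x$ and $y\bar y$ cross between its two halves. On antisymmetric vectors, $Q$ therefore acts as a matrix $Q^-$, equal to the principal submatrix on one half with the diagonal entries at $x$ and $y$ raised by one.

This matrix is a grounded Laplacian, and $x,y$ are at distance $2d+1$. Thus
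$$P_{xy}-P_{x\bar y}=\big((Q^-)^{-1}\big)_{xy}\ge(D+5)^{-2d-2},\qquad K_{xy}-K_{x\bar y}=\big((Q^-)^{-2}\big)_{xy}\ge0 .$$
Now make $x$ a follower. By (1) and (3), the value of $y$ exceeds that of $\bar y$ by at least $(P_{xy}^2-P_{x\bar y}^2)K_{xx}$. This is bounded below by a positive constant independent of $d'$. By (2) and symmetry, each exchange in the statement increases $\Phi$ by at least that constant.

For large $d'$ and small $\sigma$, Proposition 4 transfers the conclusion to an attached, perturbed latch. ∎

**Variable pieces.** A *variable piece* is a cell with hubs $x,\bar x$, rooted at the tip of the long leg of $x$. A further piece, called its *mirror* and specified below, hangs from the tip of the long leg of $\bar x$. The follower of the cell is $\bar x$ in state 0 and $x$ in state 1. The mirror has a fixed regular leader set.

**Proposition 7.** *For a latch or a variable piece, state 1 is weaker than state 0. The conductances differ by at least a constant $\alpha_*>0$ that depends only on $D$ and $d'$.*

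*Proof.* Assume first that the parameters are uniform. Let $P,K$ denote $P^X,K^X$ for the piece $X$ rooted at $x$, that is, with the long leg of $x$ omitted. For regular sets and any hub $h$ of $X$,
$$\tfrac1{D+4}\le P_{hh}\le\tfrac2D,\qquad K_{hh},\,K_{xh}\le\tfrac6D,\qquad K_{xx}\ge\tfrac D4P_{xx}^2 .$$
For $h\ne x$, row $h$ of $QP=I$ gives $\frac D2P_{xh}\le3P_{xx}$, so $P_{xh}\le12/D^2$.

By (3), making $x$ a follower raises both $P_{xx}$ and $K_{xx}$ by $\Omega(D^{-2})$. Making any other hub a follower raises them by a nonnegative amount that is $O(D^{-3})$. Hence $X$ is weaker in state 1, with a conductance gap of $\Omega(D^{-2})$.

By (5), this ordering propagates along the leg, and the gap shrinks by a factor of at most nine per node. The perturbed case follows by continuity, since these are finitely many fixed graphs and $\sigma$ is chosen last. ∎

**Dials.** We use two kinds of *bit*. The first is a latch. The second is a *stub*, which is a pendant path of two leaders in state 0 and of one leader in state 1. A uniform stub has $(\gamma,\mu)=(3/5,1/5)$ in state 0 and $(1/2,1/4)$ in state 1. Changing a latch changes the leader set, whereas changing a stub changes the graph. Each network uses only one kind of bit.

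In both cases state 1 is weaker. Let $\gamma^\circ,\mu^\circ>0$ be the gaps between the two states under uniform parameters. For small $\sigma$, the gaps of every bit are within a factor of two of these. Also, by (5) and (6), the conductance and mass of a bit lie in $[1/20,2]$.

A *dial* is a piece consisting of a leader with $q$ bits attached. At *setting* $j\in\{0,\dots,q\}$, exactly the first $j$ bits are in state 1. The *middle setting* is $q/2$. In (5), a dial has $\hat\gamma,\hat\mu=\Theta(q)$. Raising its setting by one therefore
$$\text{lowers }\gamma\text{ by }\Theta(\alpha)\text{ and raises }\mu\text{ by }\Theta(\beta),\qquad \alpha=\frac{\gamma^\circ}{q^2},\quad\beta=\frac{\gamma^\circ+\mu^\circ}{q^2}.\tag{7}$$
The implied constants in (7) do not depend on $q$ or on any later constant.

### C. The Network and Its Core

Let $g$ be admissible of size $(N,B)$. Let $\ell$ be the least multiple of 12 above $C_0\log(NB)$, where the constant $C_0$ is chosen after all the others. The *core* is the following graph of maximum degree three.

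- Each variable $v$ has a *chain*, which is a path $t_{v,0},\dots,t_{v,2\ell}$.
- Each edge $uv$ of $\Gamma$ has a *wire*, which is a path with nodes numbered $1,\dots,\ell$. Its ends are joined to the chains of $u$ and $v$ at nodes with index between $R+1$ and $R+7$. Different wires use different chain nodes.
- A *tail*, which is a path of $\ell$ nodes, hangs from node $2\ell/3$ of each wire.

Attach $3A$ leaves and two dials, called *first* and *second*, to every core node. Attach a variable piece to each $t_{v,0}$. Its mirror is a copy of $t_{v,0},\dots,t_{v,R}$ with their leaves and dials, rooted at the copy of $t_{v,0}$. The dials in a mirror always stay at the middle setting.

The network is connected, has maximum degree $D+3$, and has $O(N\ell)$ nodes. Given the dial settings, let $S(z)$ be the canonical set in which variable piece $v$ has state $z_v$. Propositions 5 and 6 give (S1) for all settings. It remains to find settings that give (S2).

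Eliminate all pieces attached to the core. Until the end of Section III-D, $Q$ and $W$ denote the resulting matrices on the core, with $P=Q^{-1}$ and $K=PWP$. In subscripts and distances, $v$ stands for $t_{v,0}$. Then
$$\Phi(S(z))=\text{const}+\sum_ve_vz_v+\operatorname{tr}(WP),$$
where the constant does not depend on $z$ and the numbers $e_v$ do not depend on the settings.

Raising $z_v$ from 0 to 1 lowers $Q_{vv}$ by some $\alpha_v\in[\alpha_*,2]$ and raises $W_{vv}$ by some $\beta_v\in(0,2]$. We interpolate these two entries linearly for $z\in[0,1]^N$. In all cases,
$$A\le Q_{tt}\le2A,\qquad A/2\le W_{tt}\le A,\qquad 1/2\le w_e\le2 .$$

**Walk estimates.** The Neumann series expresses $P_{xy}$ as a sum over walks from $x$ to $y$, as in [20]. The weight of a walk is the product of its edge weights divided by the product of the entries $Q_{tt}$ at the nodes it visits, with multiplicity. The walks of length $j$ from a given node have total weight at most $(6/A)^j/A$.

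Put $\varepsilon=(4A)^{-\ell}$. Since $6/A\le(4A)^{-0.9}$,
$$\frac{\varepsilon^{\operatorname{dist}(x,y)/\ell}}{4A}\le P_{xy}\le\varepsilon^{0.9\operatorname{dist}(x,y)/\ell},\qquad \frac1{2A}\le P_{xx}\le\frac2A.\tag{8}$$
The walks from $x$ to $y$ that visit $t$ have total weight $P_{xt}P_{ty}/P_{tt}$. Consequently,
$$P_{xt}P_{ty}\le P_{tt}P_{xy},\qquad \tfrac14P_{xy}\le K_{xy}\le O(N\ell)\,P_{xy}.\tag{9}$$
Extending walks by one step shows that, for adjacent $t$ and $t'$,
$$P_{xt'}\ge\frac{P_{xt}}{4A},\qquad K_{xt'}\ge\frac{K_{xt}}{4A}.\tag{10}$$

**Coefficients.** Let $h_v$ be the first difference of $\Phi(S(z))$ in $z_v$ at $z=0$. Let $J_{uv}$ be its mixed second difference in $z_u,z_v$ at $z=0$. With the other variables equal to zero,
$$h_v=e_v+\int_0^1(\alpha_vK_{vv}+\beta_vP_{vv})\,dz_v,\tag{11}$$
$$J_{uv}=\int_0^1\!\!\int_0^1\Big(2\alpha_u\alpha_vP_{uv}K_{uv}+(\alpha_u\beta_v+\alpha_v\beta_u)P_{uv}^2\Big)\,dz_u\,dz_v.\tag{12}$$
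We will use the dials to make these coefficients nearly proportional to $b_v$ and $c_{uv}$.

### D. Tuning the Coefficients

Let $F$ be one of the coefficients $h_v$ or $J_{uv}$. Its *sensitivity* at a core node $t$ is
$$I_t(F)=-\alpha\frac{\partial F}{\partial Q_{tt}}+\beta\frac{\partial F}{\partial W_{tt}} .$$
This derivative acts on the factors in (11) and (12) by
$$P_{xy}\mapsto\alpha P_{xt}P_{ty},\qquad K_{xy}\mapsto\alpha(P_{xt}K_{ty}+K_{xt}P_{ty})+\beta P_{xt}P_{ty}.\tag{13}$$
Thus both terms of $I_t(F)$ are integrals of polynomials in the entries of $P$ and $K$, with nonnegative coefficients and degree at most three. The index $t$ is introduced into exactly two factors of each monomial. By (10),
$$I_{t'}(F)\ge(4A)^{-2}I_t(F)\quad\text{for adjacent }t,t'.\tag{14}$$

Moving one dial at $t$ through its whole range changes $Q_{tt}$ and $W_{tt}$ by at most two. By (8) and (9), $|\partial\log P_{xy}/\partial Q_{tt}|\le2/A$. Hence every entry of $P$ and $K$ changes by a factor of at most two. Together with (7), this gives a constant $C_1$, independent of $q$ and the later constants, such that
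$$\text{one upward step of the dial raises }F\text{ by an amount in }\big[I_t(F)/C_1,\;C_1I_t(F)\big].\tag{15}$$
Here $I_t(F)$ may be evaluated at any setting of that dial. We now fix $q\ge2C_1^2(4A)^2$.

**Proposition 8.** *Let $t_1,\dots,t_r$ be a path in the core, and choose one dial at each of its nodes. Suppose that $F^*$ lies between the values of $F$ obtained by setting all these dials to $0$ and all to $q$. Then some settings of these dials give $|F-F^*|\le C_1I_{t_r}(F)$. They can be found with $O(qr)$ evaluations of $F$.*

*Proof.* Start with these dials at the middle setting. Move them toward $F^*$ one step at a time, exhausting each dial before starting the next, until $F$ reaches or crosses $F^*$. Suppose this happens at $t_i$. By (15), $|F-F^*|\le C_1I_{t_i}(F)$.

If $i<r$, then (14) and the choice of $q$ give
$$|F-F^*|\le\frac q2\cdot\frac{I_{t_{i+1}}(F)}{C_1}.$$
The dial at $t_{i+1}$ is still at the middle setting. By (15), it can therefore be moved until $F$ reaches or crosses $F^*$ again. Continue in this way to $t_r$. ∎

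**Proposition 9.** *For every $\sigma$-uniform choice of parameters, there are dial settings for which (S2) holds. For uniform parameters, they can be computed in time polynomial in $N$ and $\log B$.*

*Proof.* Write $X\lesssim Y$ if $X\le C(N\ell)^CY$ for a constant $C$ independent of $C_0$. For large $C_0$, the factor $\varepsilon^{0.1}$ dominates $B$ and each of the finitely many such polynomial factors below.

Equations (8), (9), and (13) give, for all settings,
$$I_t(h_v)\lesssim\varepsilon^{1.8\operatorname{dist}(v,t)/\ell},\qquad I_t(J_{uv})\lesssim\varepsilon^{0.9[\operatorname{dist}(u,v)+\operatorname{dist}(u,t)+\operatorname{dist}(t,v)]/\ell}.\tag{16}$$
With (15), they also show that one step of a dial at $t_{v,i}$ changes $h_v$ by at least
$$\eta_0\,\varepsilon^{2i/\ell},\qquad \eta_0=\frac{\alpha\alpha_*}{2C_1(4A)^2}.\tag{17}$$
The constant $\eta_0$ does not depend on $R$. We begin with every dial at the middle setting and proceed in three phases.

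*Phase 1: coarse tuning of $h_v$.* By (2), $h_v$ is the difference between the values of the two hubs of variable $v$ when both are leaders. Because of the mirror, their balls of radius $R$ are initially isomorphic. By Proposition 4, we may choose $R$ and $\sigma$ so that initially $|h_v|\le\eta_0/2$.

For each $v$ in turn, apply Proposition 8 to $h_v$ with target $0$, using the first dials at $t_{v,0},\dots,t_{v,\ell/3}$. Dials on the other chains change $h_v$ by $\lesssim\varepsilon^{1.8}$ in total, so (17) shows that the target is in range. By (16), at the end of the phase,
$$|h_v|\lesssim\varepsilon^{0.6}\quad\text{for all }v.\tag{18}$$

*Phase 2: tuning of $J_{uv}$.* For an edge $e=uv$, let $T_e$ be the total weight of the walks of length less than $2\ell$ that go from the first to the last node of its wire and stay within that wire and its tail. We have $\varepsilon\le T_e\lesssim\varepsilon^{0.9}$. Under uniform parameters and middle settings, $T_e$ has the same value $T$ for every edge. Put $\Lambda=T^2$, so that $\varepsilon^2\le\Lambda\lesssim\varepsilon^{1.8}$.

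We first compare $P_{uv}$ with $T_e$. Extending the walks counted by $T_e$ along the two chains gives $P_{uv}\ge(4A)^{-2R-16}T_e$. Conversely, the walks from $u$ to $v$ of length at least $2\ell$ have total weight at most $\varepsilon^{1.8}$. A shorter walk can cross only one wire, which must be that of $e$. Splitting it at this crossing shows that the shorter walks have total weight $O(T_e)$. Hence $P_{uv}=\Theta(T_e)$, and (9) and (12) give
$$\log J_{uv}=2\log T_e+O(\log(N\ell)).\tag{19}$$

Each of the shorter walks visits every node $t$ of the wire. Therefore $P_{ut}P_{tv}/P_{tt}\ge P_{uv}/2$, and (12) and (13) give $I_t(J_{uv})\ge\alpha J_{uv}/(4A)$. One upward step of a dial on the wire thus raises $\log J_{uv}$ by at least
$$\chi=\log\Big(1+\frac{\alpha}{4AC_1}\Big),$$
which does not depend on $\sigma$.

Suppose the dials on this wire and its tail are at the middle setting. Each walk counted by $T_e$ has at most $4\ell$ factors, and each factor tends to its uniform value as $\sigma\to0$, uniformly over the network. For a small enough constant $\sigma$, we therefore have $|\log(T_e/T)|\le\chi\ell/20$. By (19), for large $C_0$,
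$$\big|\log J_{uv}-\log(\Lambda c_{uv})\big|\le\chi\ell/10+O(\log(N\ell))+\log B\le\chi\ell/3.\tag{20}$$

For each edge in turn, apply Proposition 8 to $J_{uv}$ with target $\Lambda c_{uv}$. Use the first dials along wire nodes $\ell/3,\dots,2\ell/3$ and then along the tail. This path contains at least $\ell/3$ wire nodes, so (20) shows that the target is in range. By (16), the remaining error is $\lesssim\varepsilon^{2.7}$.

The nodes used for $e$ are at distance at least $\ell/3$ from every $t_{v,0}$, and at least $4\ell/3$ if $v$ is not an endpoint of $e$. By (16), this phase preserves (18), and tuning one edge changes the coefficient of any other edge by $\lesssim\varepsilon^{2.4}$.

*Phase 3: fine tuning of $h_v$.* For each $v$ in turn, apply Proposition 8 to $h_v$ with target $\Lambda b_v$, using the second dials at $t_{v,\ell/4},\dots,t_{v,2\ell}$.

These nodes are at distance at least $\ell/4$ from $v$, and at least $5\ell/4-R-7$ from every variable $u\ne v$. By (16), their dials change every other $h_u$, and every edge coefficient, by $\lesssim\varepsilon^{2.25}$.

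When the turn of $v$ comes, its distance from the target is therefore still $\lesssim\varepsilon^{0.6}$. By (17), one step at $t_{v,\ell/4}$ changes $h_v$ by at least $\eta_0\varepsilon^{0.5}$, so the target is in range. The remaining error is $\lesssim\varepsilon^{3.6}$.

*Conclusion.* For all variables $v$ and all edges $uv$, we now have
$$|h_v-\Lambda b_v|\lesssim\varepsilon^{2.25},\qquad|J_{uv}-\Lambda c_{uv}|\lesssim\varepsilon^{2.25}.\tag{21}$$
If $u$ and $v$ are not adjacent in $\Gamma$, then $\operatorname{dist}(u,v)\ge2\ell$, so $J_{uv}\lesssim\varepsilon^{3.6}$. Differentiating the integrand of (12) in a third variable $z_{u'}$, as in (13), shows that every mixed third difference is $\lesssim\max P_{uv}P_{uu'}P_{u'v}\le\varepsilon^{2.7}$.

Let $z'$ be obtained from $z$ by raising $z_v$ from 0 to 1. By telescoping, $\Phi(S(z'))-\Phi(S(z))$ equals $h_v+\sum_{u\ne v}J_{uv}z_u$ plus at most $N^2$ third differences. Hence
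$$\big|\Phi(S(z'))-\Phi(S(z))-\Lambda\big(g(z')-g(z)\big)\big|\lesssim\varepsilon^{2.25}.$$
Since $\Lambda\ge\varepsilon^2$, this error is less than $\Lambda/2$. As $g$ is integer-valued, (S2) follows.

For uniform parameters, $T$, $h_v$, and $J_{uv}$ are rational and can be computed exactly by matrix arithmetic. The three phases therefore take polynomial time. ∎

### E. The Simulation Theorem

**Theorem 2.** *There are absolute constants $\sigma>0$ and $D$ such that the following hold for every admissible quadratic $g$ of size $(N,B)$.*

1. *There are a graph with $O(N\log(NB))$ nodes and maximum degree $D+3$, and a number $k$, such that every $\sigma$-uniform network on this graph simulates $g$ with sets of $k$ leaders.*
2. *One can construct in polynomial time a uniform network of maximum degree $D+3$ that simulates $g$ with sets of some size $k$, and in which every swap-optimal set of size $k$ has the form $S(z)$.*

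*Proof.* For the first claim, use latches as bits. The graph and the size of a canonical set do not depend on the dial settings. Apply Proposition 9.

For the second claim, use stubs and again apply Proposition 9. The only cells are now the $N$ variable cells, so $k=n-N$. Let $S$ be a swap-optimal set of this size, and let $P,K$ refer to the whole network.

Suppose that the set $U$ of non-hub followers has size $j\ge1$. At least $j$ cells have no hub follower. Among their $2j$ or more hubs, at least $j$ have all their leaves in $S$. Since $Q\mathbf 1=\mathbf 1_S$, we have $\sum_{s\in S}P_{xs}=1$ for every node $x$. Averaging over those hubs gives one, say $h$, with $\sum_{x\in U}P_{xh}\le1$.

The sum of $P_{xh}$ over all non-hub nodes $x$ is then at most two. If $i$ is a leaf of a hub $y$, then $P_{yh}\le2P_{ih}$. Hence $\sum_xP_{xh}\le6$, and $K_{hh}=\sum_xP_{xh}^2\le6P_{hh}$. Since $P_{hh}\le2/(D+2)$, equation (1) gives $\Delta_h(S)\le12/D$. For any $o\in U$, supermodularity and Proposition 5 give
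$$\Delta_h(S+o)\le12/D<50/D\le\Delta_o(S+o).$$
By (2), this contradicts swap-optimality. So $S$ is regular.

If $S$ is not canonical, then one cell has two followers and another has none. Take a hub $o$ of the first and a hub $h$ of the second. Proposition 5 gives $\Delta_h(S+o)<\lambda<\Delta_o(S+o)$, which is again a contradiction. ∎

### A note on the proof method

Two ideas above come from earlier work. The use of entrywise positivity to control derivatives of the trace is the method of [1]. Here it also shows that neighboring dials have comparable influence, which is (14). The use of auxiliary vertices to tune local improvements to exponential precision appears in [13], where it relies on random subset sums. Our tuning is deterministic, so it works for every perturbation within the tolerance. It also sets the pairwise interactions, which is what makes the long execution unavoidable.

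## IV. The Swap Algorithm

### A. Lower Bounds and Hardness

**Theorem 3.** *There are absolute constants $\sigma>0$ and $D$ such that the following hold for all sufficiently large $n$.*

1. *Some network with at most $n$ nodes, maximum degree five, and $w_e=\nu_i=1$ has an initial leader set from which the Swap Algorithm makes $2^{\Omega(n)}$ swaps.*
2. *There are a graph with at most $n$ nodes and maximum degree $D+3$, and a number $k$, such that every $\sigma$-uniform network on this graph has an initial set of $k$ leaders from which the Swap Algorithm makes $2^{\Omega(\sqrt n)}$ swaps.*

*In both cases, the improving swap is unique at every step.*

*Proof.* Take $g$ from Proposition 2. Every flip changes $g$, so (S1) and (S2) imply that the improving swaps of $S(z)$ are exactly the improving flips of $z$. The execution from the given starting point is therefore unique and has length at least $3^m$. Proposition 3 uses $O(m)$ nodes, and Theorem 2 uses $O(m^2)$ nodes. ∎

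The first statement answers the question in [1]. Its exponent has the best possible order, since an execution never repeats a set.

**Theorem 4.** *Given a connected graph of maximum degree at most $D+3$ and an integer $k$, it is PLS-complete to find a swap-optimal set of $k$ leaders in the uniform network on that graph.*

*Proof.* The objective is a rational number computable in polynomial time, and each set has at most $n^2$ neighbors. So the problem is in PLS. By Theorem 2, every swap-optimal set of the constructed network is some $S(z)$. By (S2), this $z$ is a local minimum of $g$. Apply Proposition 1. ∎

In particular, unless every problem in PLS can be solved in polynomial time, no polynomial-time initialization and pivot rule make the Swap Algorithm polynomial. This includes the greedy initialization of [3].

### B. Networks with Few Leaders

**Theorem 5.** *Without the degree bound, Theorem 4 holds with $k=O(\sqrt n)$. Without the degree bound, the $2^{\Omega(\sqrt n)}$ bound of Theorem 3 holds for every pivot rule with at most a fraction $\rho$ of the nodes as leaders, for any fixed $\rho>0$.*

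*Proof.* Take a network from Theorem 2, with $n_0$ nodes. Attach a clique of $Y\ge n_0$ nodes as a piece at $t_{1,2\ell}$, and increase $k$ by $j_0=\lceil\sqrt{Y/\lambda}\rceil$. We may assume that $n_0$ is large.

Suppose the clique contains $j=(1+o(1))j_0$ leaders. Let $u=Pe_s$ be the potential produced by a unit current injected at a clique node $s$. The currents that leave the clique, through its leaders and its attaching edge, are nonnegative and sum to one. The clique Laplacian therefore maps the restriction of $u$ to a vector of norm at most two. Its spectral gap is at least $Y/2$, so $u$ is within $4/Y$ of a constant on the clique.

Summing the outgoing currents gives $u_i=(1+O(\sigma)+o(1))/j$ on the clique. Elsewhere $u_i=O(1/j)$, by the maximum principle. Thus, whatever the leaders outside the clique, each clique leader has value
$$\big(1+O(\sigma+n_0/Y)+o(1)\big)\,Y/j^2 .$$
After decreasing $\sigma$, and for small enough $n_0/Y$, this lies in $(\lambda-\zeta,\lambda+\zeta)$.

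The same calculation, with the far end of the attaching edge grounded, shows that the piece has $\gamma,\mu\le2$. By the last sentence of Proposition 4, Propositions 5 and 6 remain valid outside the clique. By (16), the piece changes each $h_v$ and $J_{uv}$ by $\lesssim\varepsilon^{3.6}$. Hence (21) and (S2) remain valid for every placement of the clique leaders.

For the first claim, take $Y=n_0^4$. Every set of $k$ leaders has $|j-j_0|\le n_0=o(j_0)$. A non-hub follower outside the clique can be profitably swapped with a clique leader. If there is no such follower, the same applies to a hub of a cell with two followers. Likewise, a hub of a cell with no follower can be profitably swapped with a clique follower. Every swap-optimal set therefore agrees with some $S(z)$ outside the clique, and this $z$ is a local minimum of $g$. Finally, $k=O(\sqrt Y)$.

For the second claim, let $Y$ be a sufficiently large constant multiple of $n_0$. Start from the initial set of Theorem 3 together with any $j_0$ clique leaders. By Proposition 5, no swap between the clique and the rest is ever improving. Swaps inside the clique do not affect which flips are improving. Every execution therefore contains all the flips of Proposition 2. ∎

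### C. Smoothed Complexity

We now show that the exponent $\sqrt n$ in Theorem 3 is nearly the largest that can survive perturbation. The proof uses a union bound over stretches of an execution, a method used for Max-Cut in [16].

**Theorem 6.** *Fix a connected graph on $n\ge2$ nodes, with edge weights and noise intensities in $[1/2,2]$. Let the gains be independent random variables in $[1/2,2]$ with densities at most $\phi$. The length $Z$ of the longest execution, over all initial sets and pivot rules, satisfies*
$$\mathbf E[Z]\le\phi\,2^{O(\sqrt{n\log n})}.$$
*Conversely, for every $\phi\ge1/(2\sigma)$ and all large $n$, there is such an instance with at most $n$ nodes for which $Z\ge2^{\Omega(\sqrt n)}$ with probability one.*

*Proof.* The lower bound follows from Theorem 3, with gains drawn uniformly from $[1-\sigma,1+\sigma]$ and all other parameters equal to one.

For the upper bound, every resistance to ground is at most $2n$, so $\Phi\le4n^2$. If $o\in S$, then (4) gives
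$$-\frac{\partial\Phi(S)}{\partial\kappa_o}=K_{oo}\ge\frac{\nu_o}{Q_{oo}^2}\ge\frac1{8n^2}.\tag{22}$$

Fix an integer $r\ge2$. At most $n^{2r}$ sets lie within $r$ swaps of a given set. A stretch of $n^{2r}$ improving swaps that starts at $S_0$ visits more than $n^{2r}$ distinct sets. Hence at least $r$ nodes outside $S_0$ become leaders during the stretch.

Let $o_1,\dots,o_r$ be the first $r$ such nodes, and let $S_i\to S_i'$ be the swap in which $o_i$ first enters. Both $S_i$ and $S_i'$ lie within $r$ swaps of $S_0$. There are therefore at most $2^nn^{4r^2}$ possible lists of these $r$ swaps.

Fix a list and a number $\tau>0$. The gain $\kappa_{o_i}$ affects neither $\Phi(S_i)$ nor the improvement of any earlier swap in the list. By (22), conditional on all other gains, the $i$th improvement lies in $(0,\tau]$ with probability at most $8n^2\phi\tau$. Integrating over $\kappa_{o_r},\dots,\kappa_{o_1}$, in that order, bounds the probability that all $r$ improvements lie in $(0,\tau]$ by $(8n^2\phi\tau)^r$.

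If $Z\ge tn^{2r}$ for a positive integer $t$, then some stretch has total improvement at most $\tau=4n^2/t$. The union bound gives
$$\Pr[Z\ge tn^{2r}]\le(X/t)^r,\qquad X=32\,\phi\,2^{n/r}n^{4r+4}.$$
Summing $\min\{1,(X/t)^r\}$ over $t$ yields $\mathbf E[Z]=O(Xn^{2r})$. Take $r=1+\lceil\sqrt{n/\log n}\rceil$. ∎

## V. Conclusion

We have shown that the Swap Algorithm for noise-corrupted leader selection takes $2^{\Theta(n)}$ iterations in the worst case, under every pivot rule. Finding a swap-optimal set is PLS-complete even when all agents and links are identical. Under sufficiently small constant perturbations of the gains, the expected number of iterations on the worst instance, from the worst initial set, lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$.

These results depend on the exact stopping rule. For parameters in $[1/2,2]$ we have $1/4\le\Phi\le4n^2$, so a variant that accepts only relative improvements of at least $\tau$ stops after $O(\tau^{-1}\log n)$ swaps. Theorem 3 shows that neither uniform parameters nor small random perturbations can replace such a threshold when the initial set is arbitrary. It remains open to close the gap in the smoothed exponent, and to determine the smoothed running time from a greedy or random initial set.
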